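\documentclass[jcp,amsmath,amssymb,nofootinbib,preprint]{revtex4-1}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Sharp bounds on the relaxation times inferred from equilibrium data by path entropy maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Path entropy maximization turns $(n+1)$-point probabilities into an $n^{th}$-order Markov process. Suppose the data are exact and come from a finite master equation obeying detailed balance, seen through a memoryless detector. The first order model is then known never to relax more slowly than the underlying system. Here we show that this guarantee fails at every order $n\ge2$, and we find exactly by how much. If the system has slowest relaxation time $\tau$, in units of the sampling interval, then the supremum of the model's subleading eigenvalue modulus over all such systems and detectors is $\cos\theta$, where $\tan(n\theta/2)\tan(\theta/2)=\tanh(1/2\tau)$ and $0<\theta<\pi/(n+1)$. The worst inferred relaxation time is thus of order $n(n+\tau)$ for $n\ge2$. We also show that the model overestimates the diffusion coefficient of a single-time observable by at most a factor of $n$, and that this factor cannot be reduced. The examples that approach both bounds depend on $n$ and use many observed states.
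\end{abstract}

\maketitle

\section{Introduction}

Most observed trajectories are coarse-grained views of a larger system, and so they carry memory. A standard response is to fit a Markov process of higher order. Path entropy maximization~\cite{FK,jaynes} gives this practice a foundation. Ge \emph{et al.}~\cite{HG} obtained first order chains from pair statistics. Lee and Press\'e~\cite{LP} then showed that constraints on up to $(n+1)$-point probabilities select an $n^{th}$-order Markov process.

Two matters raised in Ref.~\cite{LP} motivate this paper. First, the inferred process is presented there as the least biased one, containing no correlations beyond those the data call for. Second, the authors conjecture that it becomes time-homogeneous once the constraints act for many time steps, and they suggest that a Perron-Frobenius theorem for tensors is needed to prove this. For a fixed positive tensor, convergence follows from the matrix theorem applied to blocks of $n$ symbols~\cite{Doob}. That argument does not say how many steps are enough. Both matters lead to the same question: how slowly can the inferred process relax, compared with the system that produced the data?

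For $n=1$ and equilibrium data the answer is known. By the variational principle for Markov state models~\cite{NN}, the inferred relaxation time never exceeds the true one. Less is known for $n\ge2$. Geiger~\cite{Geiger} proved that the $n^{th}$-order approximation of a coarse-grained irreducible chain has a unique stationary distribution, but gave no rate. Sharan \emph{et al.}~\cite{SKLV} bounded its average one-step prediction error. Work on lifted chains~\cite{CLP,EL} shows that a non-reversible process can relax quadratically faster than its Markovian projection. That theory allows an arbitrary lift. Here the underlying system obeys detailed balance, and the only freedom is in what the detector reports.

We answer the question for exact data from finite equilibrium systems, with no restriction on the number of states. 1) We find the optimal bound on the inferred relaxation time at every order. It reduces to the variational principle at $n=1$. 2) We construct systems that approach the bound. For $n\ge2$ their inferred relaxation time is of order $n(n+\tau)$, so it can be of order $n^2$ even when the true relaxation time $\tau$ is far below one sampling interval. 3) We deduce the optimal rate in the conjecture of Ref.~\cite{LP} for such data, with the Lagrange multipliers held at their long-trajectory values. 4) We show that inferred diffusion coefficients of single-time observables can be too large by a factor approaching $n$, and by no more.

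The main ingredient is a detector for which any $n$ consecutive observations reveal symmetric functions of the hidden states but conceal their order in time. It borrows the idea of threshold secret sharing~\cite{Blakley,Shamir}.

\section{Equilibrium sources and their $n^{th}$-order models: definitions and notations}

In this section we fix the notation and state the two results.

An \emph{equilibrium source} has two parts. The first is a stationary, irreducible, continuous-time Markov process $Z_t$ on a finite set, obeying detailed balance, whose relaxation times are all at most $\tau$. The second is a memoryless detector. At each integer time it draws an observation $X_t\in\{1,\dots,N\}$ from a distribution depending only on $Z_t$, independently of all other draws. We write $\gamma=e^{-1/\tau}$.

The symbol $\E$ always denotes an average over the source. We put $\langle A,B\rangle=\E[\bar AB]$ and $\|A\|^2=\langle A,A\rangle$. The one-step propagator $K$ of the hidden process is self-adjoint, and its spectrum on functions of mean zero lies in $[0,\gamma]$. The same is true of the discrete-time chain $(Z_t,X_t)$, whose propagator first averages over the detector and then applies $K$. When proving upper bounds we may therefore regard $X_t$ as a function of $Z_t$.

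A \emph{window} is a block $W_t=(X_{t+1},\dots,X_{t+n})$. Only windows of positive probability are considered. For a function $\phi$ of a window we write $\phi_t=\phi(W_t)$.

Now constrain the $(n+1)$-point probabilities, at every time, to equal those of the source. By Ref.~\cite{LP}, the path entropy is maximized by the stationary $n^{th}$-order Markov process with transition matrix
\beq
P(w,w')=\Prob(W_1=w'\,|\,W_0=w).
\eeq
We call this process the \emph{model}. It gives the pair $(W_0,W_1)$ the same distribution as the source does, so $\langle\psi,P\phi\rangle=\E[\bar\psi_0\phi_1]$. Let $\lambda_n$ be the spectral radius of $P$ on functions of mean zero. The inferred relaxation time is $\tau_n=-1/\ln\lambda_n$.

For a real observable $f(X_t)$ of mean zero, the diffusion coefficient is
\beq
D=\lim_{T\to\infty}\frac1{2T}\,\mathrm{Var}\sum_{t=1}^Tf(X_t).
\eeq
We write $D_n$ for the same quantity computed in the model.

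Finally, let $\Lambda=\Lambda_n(\gamma)=\cos\theta$, where $\theta\in(0,\pi/(n+1)]$ solves
\beq
\cos\frac{(n+1)\theta}2=\gamma\cos\frac{(n-1)\theta}2,
\quad\text{that is,}\quad
\tan\frac{n\theta}2\,\tan\frac\theta2=\frac{1-\gamma}{1+\gamma}.
\label{theta}
\eeq
The product of tangents increases from $0$ to $1$ on this interval. Hence for $0\le\gamma<1$ the root is unique and $\Lambda$ increases with $\gamma$. In particular $\Lambda_1=\gamma$ and $\Lambda_2=(1+\gamma)/2$.

Our results are the following.

\noindent\textbf{(1)} \emph{For every $n\ge1$ and $\tau>0$,}
\beq
\sup\lambda_n=\Lambda_n(\gamma),
\label{main}
\eeq
\emph{where the supremum is over all equilibrium sources with relaxation times at most $\tau$ and any number of hidden and observed states.}

\noindent\textbf{(2)} \emph{For every $n\ge1$, every equilibrium source and every $f$,}
\beq
D_n\le nD.
\label{main2}
\eeq
\emph{If $\tau$ and the numbers of states are unrestricted, the factor $n$ cannot be replaced by a smaller one.}

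To see the size of $\Lambda$, define $c_j=\cos[(j-\frac{n+1}2)\theta]$. These numbers are positive for $1\le j\le n$ and satisfy
\beq
\tfrac12(c_{j-1}+c_{j+1})=\Lambda c_j,\qquad c_0=\gamma c_1,\qquad c_{n+1}=\gamma c_n.
\label{weights}
\eeq
The sequence $a_j=j(n+1-j)+n\gamma/(1-\gamma)$ obeys the same two boundary conditions, and $a_j-\frac12(a_{j-1}+a_{j+1})=1$. Summation by parts over $1\le j\le n$ gives $\sum_jc_j=(1-\Lambda)\sum_jc_ja_j$. So $1/(1-\Lambda)$ is a weighted mean of the $a_j$. It is at most their maximum. It is at least their plain mean, because $a_j$ and $c_j$ both decrease away from the center. Thus
\beq
\frac{(n+1)(n+2)}6\le\frac1{1-\Lambda}-\frac{n\gamma}{1-\gamma}\le\frac{(n+1)^2}4.
\label{size}
\eeq
For $n\ge2$, the supremum of $\tau_n$ is therefore within absolute constant factors of $n(n+\tau)$. By Eq.~(\ref{theta}) it is asymptotic to $n\tau$ as $\tau\to\infty$ at fixed $n$, and to $2n^2/\pi^2$ as $n\to\infty$ at fixed $\tau$.

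\section{Derivation of the upper bound on the relaxation time}

Here we show that every complex function $\phi$ of mean zero satisfies
\beq
|\langle\phi,P\phi\rangle|\le\Lambda\|\phi\|^2.
\label{numrad}
\eeq
Taking $\phi$ to be an eigenfunction then gives $\lambda_n\le\Lambda$.

Let $\E_s$ be the conditional expectation given the hidden trajectory up to time $s$, and put $\Delta_s=\E_s-\E_{s-1}$. By the Markov property $\E_1\phi_0=v(Z_1)$ for some $v$ of mean zero. By stationarity $\E_2\phi_1=v(Z_2)$, and hence $\E_1\phi_1=(Kv)(Z_1)$. We have the orthogonal decompositions
\beq
\phi_0=v(Z_1)+\sum_{s=2}^n\Delta_s\phi_0,\qquad
\phi_1=(Kv)(Z_1)+\sum_{s=2}^{n+1}\Delta_s\phi_1.
\eeq
Set $b_1=\|v\|$ and $b_s=\|\Delta_s\phi_0\|$ for $2\le s\le n$, so that $\sum_sb_s^2=\|\phi\|^2$. Write $\|Kv\|=\rho b_1$ with $0\le\rho\le\gamma$. Then $\|\Delta_2\phi_1\|=b_1\sqrt{1-\rho^2}$, while $\|\Delta_s\phi_1\|=b_{s-1}$ for $s\ge3$. Applying the Cauchy-Schwarz inequality term by term, we find
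\beq
|\E[\bar\phi_0\phi_1]|\le\rho\,b_1^2+\sqrt{1-\rho^2}\;b_1b_2+\sum_{s=3}^nb_{s-1}b_s.
\label{form}
\eeq
For $n=1$ only the first term is present, and we are done.

For $n\ge2$ the right side is the quadratic form of a symmetric, irreducible matrix with non-negative elements. Its largest eigenvalue is the one with a positive eigenvector. Let $\vartheta$ solve Eq.~(\ref{theta}) with $\rho$ in place of $\gamma$, and consider the positive vector
\beq
\Big(\frac{\sin n\vartheta}{\sqrt{1-\rho^2}},\ \sin(n-1)\vartheta,\ \dots,\ \sin\vartheta\Big).
\eeq
Rows $2,\dots,n$ of the eigenvalue equation hold with eigenvalue $\cos\vartheta$, by the addition formula. The first row requires
\beq
\sin(n+1)\vartheta-2\rho\sin n\vartheta+\rho^2\sin(n-1)\vartheta=0.
\label{kms}
\eeq
The left side equals
\[
2\Big[\cos\tfrac{(n+1)\vartheta}2-\rho\cos\tfrac{(n-1)\vartheta}2\Big]
\Big[\sin\tfrac{(n+1)\vartheta}2-\rho\sin\tfrac{(n-1)\vartheta}2\Big],
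\]
and the first bracket vanishes. The largest eigenvalue is therefore $\Lambda_n(\rho)\le\Lambda_n(\gamma)$, which proves Eq.~(\ref{numrad}).\footnote{Eq.~(\ref{kms}) is the characteristic equation of the Kac-Murdock-Szeg\H{o} matrix~\cite{KMS}. For $\rho=0$ the constant $\cos\frac\pi{n+1}$ is that of the Fej\'er and Haagerup-de la Harpe inequalities~\cite{HH}. Related numerical radii of truncated shifts are studied in Ref.~\cite{Gaaya}, and numerical ranges were applied to the stability of linear predictors in Ref.~\cite{DGK}.}

The argument used only $\|Kv\|\le\gamma\|v\|$. Eq.~(\ref{numrad}) thus holds for any stationary hidden chain with this property, whether or not it obeys detailed balance.

\section{Derivation of a spurious slow mode at second order}

We first show that the bound is sharp for $n=2$, where everything is explicit. We will use two elementary facts, here and in the next section.

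\noindent(i) Suppose a group acts on the observations and leaves the distribution of observed paths unchanged. Then the probability under $P$ of moving from a window $w$ into a given orbit depends only on the orbit of $w$. The orbits therefore form a Markov chain $\bar P$, and every eigenvalue of $\bar P$ is an eigenvalue of $P$.

\noindent(ii) If $(S_0,S_1)$ has the same distribution as $(S_1,S_0)$, then the transition matrix from $S_0$ to $S_1$ is self-adjoint. Its largest eigenvalue on functions of mean zero is at least the correlation coefficient of $M(S_0)$ and $M(S_1)$, for any non-constant real $M$.

We say that a variable is \emph{resampled} if, at the events of a Poisson process of rate $1/\tau$, it is replaced by a uniformly random value. Any collection of independent resampled variables obeys detailed balance and has slowest relaxation time $\tau$. A resampled spin $\sigma_t=\pm1$ has $\E[\sigma_s\sigma_t]=\gamma^{|s-t|}$.

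Take $2\ell+1$ independent resampled spins $\sigma,\xi^1,\dots,\xi^{2\ell}$. The detector returns $2\ell$ signs $X^i_t$. If $\sigma_t=+1$, it reports $\xi^i_t$ for $i\le\ell$ and fair coin tosses for $i>\ell$. If $\sigma_t=-1$, the two halves exchange roles.

Flipping the $i^{th}$ sign at all times is a symmetry. The orbits of windows are labeled by the products $S^i_t=X^i_{t+1}X^i_{t+2}$, and time reversal exchanges $S_0$ and $S_1$. So (i) and (ii) both apply. We choose
\beq
M_t=\sum_{i\le\ell}S^i_t-\sum_{i>\ell}S^i_t,
\eeq
which has mean zero. Given the trajectory of $\sigma$, different indices $i$ are independent. The conditional mean of $S_0^i$ is $\gamma$ if spin $i$ is reported at both times, and is zero otherwise. With $\Lambda_2=(1+\gamma)/2$ the probability that $\sigma_1=\sigma_2$, we obtain
\beq
\lambda_2\ge\frac{\E[M_0M_1]}{\E[M_0^2]}
=\frac{\gamma^2(1+\gamma^2)/2+(\ell-1)\gamma^2\Lambda_2^2}{2+(\ell-1)\gamma^2\Lambda_2}.
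\eeq
The right side tends to $\Lambda_2$ as $\ell\to\infty$, which proves Eq.~(\ref{main}) for $n=2$. For $\gamma=1/2$ it already exceeds $\gamma$ at $\ell=20$, where it equals $181/356$.

The mechanism is simple. For large $\ell$, a window shows whether $\sigma$ was $+1$ at both times, was $-1$ at both times, or changed. It does not show the direction of a change. The model therefore sends half of all crossings back to where they came from.

\section{General derivation of the lower bound at $n^{th}$ order}
\label{general}

We now fix $n\ge2$ and $\tau$, and prove that $\lambda_n$ can be brought arbitrarily close to $\Lambda$. We proceed in three steps: 1) we build a detector whose windows carry only a vector of bits $A_t$ that is insensitive to time reversal; 2) we show that the eigenvalues of the reversible chain of these bits are approached by eigenvalues of $P$; 3) we choose the bits so that this chain is slow.

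\emph{Step 1.} Let $V_t$ be a finite collection of independent resampled spins, which we call the signal. Let $q$ be a prime. A \emph{point} will mean a one-dimensional subspace of $\mathbb F_q^n$.

The detector has $L$ channels. Channel $i$ comes with a function $\kappa_i(V)\in(0,1)$ and a hidden hyperplane $U^i_t\subset\mathbb F_q^n$, of dimension $n-1$. The hyperplanes are resampled independently of each other and of the signal. At each integer time the channel reports one point. With probability $\kappa_i(V_t)$ the report is \emph{faithful}, and the point is uniform among the points of $U^i_t$. Otherwise it is uniform among all points. This is an equilibrium source with slowest relaxation time $\tau$, and every window has positive probability.

Let $A^i_t=1$ if the $n$ reports of channel $i$ in $W_t$ are all faithful and its hyperplane is not resampled between the first and the last of them. Let $A^i_t=0$ otherwise. Given the signal, the channels are independent and
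\beq
\E[A^i_0\,|\,V]=\gamma^{n-1}\prod_{j=1}^n\kappa_i(V_j).
\label{product}
\eeq
The distribution of the pair of vectors $(A_0,A_1)$ does not depend on $q$. It is symmetric, by time reversal. It gives positive probability to every pair of values, because the reports at times $1$ and $n+1$ may each be faithful or not. Hence
\beq
R(s,s')=\Prob(A_1=s'\,|\,A_0=s),\qquad s,s'\in\{0,1\}^L,
\eeq
is a positive, self-adjoint transition matrix. Let $\mu<1$ be its largest eigenvalue on functions of mean zero.

Call a window \emph{generic} if, in each channel, any $n-1$ of its points are linearly independent. Label a generic window by $s\in\{0,1\}^L$, where $s^i=1$ if the $n$ points of channel $i$ are linearly dependent. We claim that, for fixed $L$ and $q\to\infty$,
\beq
\Prob(W_t\text{ is generic with label }A_t)=1-O(1/q).
\label{label}
\eeq

To see this, call a window \emph{fresh} if, in each channel, its last point lies outside the span of any $n-2$ of its other points. A fresh window that follows a generic one is generic. The last of $n$ consecutive fresh windows is also generic, since each of its points avoids the span of any $n-2$ or fewer of its predecessors.

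Condition on the hidden trajectory, on which reports are faithful, and on all earlier observations. A new point is then uniform in a subspace of dimension at least $n-1$. It falls in a given subspace of dimension at most $n-2$ with probability at most $(q^{n-2}-1)/(q^{n-1}-1)<1/q$. Therefore, under this conditioning,
\beq
\Prob(\text{the next window is not fresh})\le L(n-1)/q.
\label{fresh}
\eeq
In particular, $W_t$ is generic with probability $1-O(1/q)$.

Now condition only on the resampling times and on which reports are faithful. If $A^i_t=1$, the $n$ points lie in one hyperplane and are dependent. If $A^i_t=0$, they split into statistically independent groups of at most $n-1$ points. The faithful reports between two successive resamplings form one group, and each unfaithful report forms its own. A group of $k$ points is linearly independent with probability $1-O(1/q)$, by Eq.~(\ref{fresh}). Given this, it is uniform over the linearly independent $k$-tuples, by invariance under $GL_n(\mathbb F_q)$. So the $n$ points are within $O(1/q)$, in total variation, of $n$ independent uniform points. Such points form a basis with probability $1-O(1/q)$. This proves Eq.~(\ref{label}).

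\emph{Step 2.} We show that if $\mu>0$, then
\beq
\liminf_{q\to\infty}\lambda_n\ge\mu.
\label{persist}
\eeq
Some care is needed, because $P$ is not self-adjoint and its dimension grows with $q$.

The group $\Gamma=GL_n(\mathbb F_q)^L$ acts on the observations, one factor for each channel, and is a symmetry of the source. The generic windows with a given label form a single orbit. Indeed, all bases are equivalent. If instead the $n$ points of a channel are dependent while any $n-1$ are independent, they have representatives with $x_1+\dots+x_n=0$ and $x_1,\dots,x_{n-1}$ independent. All such configurations are equivalent too.

Let $\bar P$ be the chain on orbits from fact (i). Let $\tilde P$ be obtained from it by setting to zero the columns of orbits that are not fresh. In the maximum row sum norm, Eq.~(\ref{fresh}) gives $\|\bar P-\tilde P\|_\infty\le L(n-1)/q$. List the $2^L$ generic orbits first. The two properties of fresh windows noted above give
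\beq
\tilde P=\begin{pmatrix}R_q&0\\ C&Q\end{pmatrix},\qquad Q^n=0,\qquad\|C\|_\infty,\ \|Q\|_\infty\le1.
\eeq
By Eq.~(\ref{label}), $R_q\to R$.

Take a small closed disc centered at $\mu$ that contains neither $0$ nor any other eigenvalue of $R$. In particular it does not contain $1$. For $z$ on its boundary, $(z-R_q)^{-1}$ is bounded uniformly for large $q$. So is $(z-Q)^{-1}=\sum_{k<n}Q^k/z^{k+1}$. By the block form, so is $(z-\tilde P)^{-1}$. For large $q$, therefore, no matrix on the segment from $\tilde P$ to $\bar P$ has an eigenvalue on the boundary. Since $\tilde P$ has an eigenvalue inside the disc, so does $\bar P$, and hence so does $P$. This eigenvalue differs from $1$, so its eigenfunction has mean zero. Shrinking the disc proves Eq.~(\ref{persist}).

\emph{Step 3.} We first note that the bits can approximate any real function $F(V_1,\dots,V_n)$ that is symmetric under permutations of its arguments. The products $\prod_j\kappa(V_j)$, with $\kappa$ taking values in $(0,1)$, span all such functions. For if a symmetric $F$ is orthogonal to all of them, the polynomial $\sum F(v_1,\dots,v_n)\kappa(v_1)\cdots\kappa(v_n)$ vanishes on an open set of $\kappa$. Its coefficients are positive multiples of the values of $F$, so $F=0$.

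We may thus write $F=\gamma^{n-1}\sum_\alpha\beta_\alpha\prod_j\kappa_\alpha(V_j)$ as a finite sum. Use $\ell$ channels for each $\alpha$, and set
\beq
M_t=\sum_\alpha\frac{\beta_\alpha}\ell\sum_{i=1}^\ell A_t^{\alpha,i}.
\eeq
By Eq.~(\ref{product}) and conditional independence,
\beq
\|M_0-F(V_1,\dots,V_n)\|^2\le\frac1\ell\sum_\alpha\beta_\alpha^2.
\label{approx}
\eeq

The function we would like to approximate is
\beq
Y_t=\sum_{j=1}^nc_j\,\sigma_{t+j},
\eeq
where $\sigma$ is a resampled spin. Given $\sigma_1,\dots,\sigma_n$, the means of $\sigma_0$ and $\sigma_{n+1}$ are $\gamma\sigma_1$ and $\gamma\sigma_n$. Eq.~(\ref{weights}) then gives
\beq
\E\big[\tfrac12(Y_1+Y_{-1})\,\big|\,\sigma_1,\dots,\sigma_n\big]=\Lambda Y_0,
\quad\text{so that}\quad
\E[Y_0Y_1]=\Lambda\,\E[Y_0^2].
\label{Ycorr}
\eeq

Although $Y_0$ is not symmetric in the $\sigma_j$, it is close to a symmetric function of a larger signal. Let $V=(\sigma,\xi^1,\dots,\xi^J)$ and define the overlaps $O_{jk}=J^{-1}\sum_a\xi^a_j\xi^a_k$. By the law of large numbers, as $J\to\infty$,
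\beq
\sum_{k=1}^nO_{jk}\ \longrightarrow\ r_j=\sum_{k=1}^n\gamma^{|j-k|}=\frac{1+\gamma-\gamma^j-\gamma^{n+1-j}}{1-\gamma}
\eeq
in probability. The sequence $r_j$ is strictly concave and is symmetric under $j\to n+1-j$. So $r_j=r_k$ only if $k=j$ or $k=n+1-j$, and in both cases $c_j=c_k$. There is therefore a bounded continuous function $g$ with $g(r_j)=c_j$ for all $j$. The function
\beq
F(V_1,\dots,V_n)=\sum_{j=1}^ng\Big(\sum_{k=1}^nO_{jk}\Big)\sigma_j
\eeq
is symmetric, and $\|F-Y_0\|\to0$ as $J\to\infty$.

Choosing first $J$ and then $\ell$ large makes $\|M_0-Y_0\|=\|M_1-Y_1\|$ as small as we like. By Eq.~(\ref{Ycorr}), the correlation coefficient of $M_0$ and $M_1$ is then as close to $\Lambda$ as we like. By fact (ii) it is a lower bound on $\mu$. Finally we take $q$ large and use Eq.~(\ref{persist}).

In summary, $\lambda_n$ never exceeds $\Lambda$ and comes arbitrarily close to it. This proves result (1).\footnote{The randomness of the detector is not essential. It can be supplied by one further hidden variable with finitely many values, redrawn from its own distribution at a rate tending to infinity. The observations are then a deterministic coarse-graining of an equilibrium master equation. The $(n+1)$-point probabilities converge in this limit, and so do $P$ and its eigenvalues.}

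\section{Time-homogeneity with an arbitrary final condition}

We now return to the conjecture of Ref.~\cite{LP}. Read the rank-$(n+1)$ transfer tensor as a matrix $G(w,w')$ on windows, with Perron-Frobenius eigenvalue $r$ and right eigenvector $z$. Far from the end of the trajectory, the transition probability is $G(w,w')z(w')/(rz(w))$. To reproduce the data it must equal $P(w,w')$. Thus $G/r$ is similar to $P$, and result (1) determines the smallest possible Perron-Frobenius gap of $G$ for equilibrium data.

As in Ref.~\cite{LP}, we hold the multipliers in $G$ fixed while the trajectory grows. The boundary factor, together with the multiplier of any condition imposed on the last window, is a positive weight $\omega(w)$. We normalize it to have mean $1$. At $k$ steps from the end, the transition probability is
\beq
P(w,w')\,\frac{(P^{k-1}\omega)(w')}{(P^k\omega)(w)}.
\label{layer}
\eeq

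Berger's power inequality~\cite{Pearcy} states that if an operator $P$ on a complex Hilbert space satisfies $|\langle\phi,P\phi\rangle|\le\Lambda\|\phi\|^2$ for all $\phi$, then $|\langle\phi,P^k\phi\rangle|\le\Lambda^k\|\phi\|^2$. By polarization, $\|P^k\|\le2\Lambda^k$. Applied to the functions of mean zero, it gives
\beq
\|P^k\omega-1\|\le2\Lambda^k\|\omega-1\|.
\eeq
So Eq.~(\ref{layer}) converges to $P(w,w')$ at least as fast as $\Lambda^k$, up to a constant factor.

No better rate holds for all equilibrium sources. Let $P\phi=\lambda\phi$ with $|\lambda|=\lambda_n>0$, choosing $\phi$ real if $\lambda$ is real. Take $\omega=1+\delta\,\mathrm{Re}\,\phi$ with $\delta>0$ small. The ratio in Eq.~(\ref{layer}) differs from $1$ by
\beq
\frac{\delta\,\mathrm{Re}\big[\lambda^{k-1}(\phi(w')-\lambda\phi(w))\big]}{1+\delta\,\mathrm{Re}[\lambda^k\phi(w)]}.
\eeq
Since $\|\phi_1-\lambda\phi_0\|^2=(1-\lambda_n^2)\|\phi\|^2>0$, some allowed transition has $\phi(w')\ne\lambda\phi(w)$. For that transition the deviation decays at the exponential rate $\lambda_n$ exactly. For $n\ge2$, the worst-case time scale on which homogeneity sets in is therefore of order $n(n+\tau)$.

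\section{Derivation of the sharp bound on diffusion coefficients}

A slow eigenvalue might be invisible to observables measured at a single time. In this section we prove result (2), which shows that such observables can feel the full factor $n$.

Put $\hat f(W_0)=\frac12[f(X_1)+f(X_n)]$. The time sums of $\hat f$ and $f$ differ by a bounded amount. Let $u$ be the solution of $(1-P)u=\hat f$ with mean zero. Summing the autocorrelations of $\hat f$ in the model gives
\beq
D_n=\cE-\tfrac12\|\hat f\|^2,\qquad
\cE\equiv\langle u,\hat f\rangle=\tfrac12\|u_1-u_0\|^2\ge(1-\Lambda)\|u\|^2,
\label{GK}
\eeq
where the inequality is Eq.~(\ref{numrad}).

For any real function $h$ of the hidden state, let $H_t=\sum_{j=1}^nh(Z_{t+j})$. By detailed balance, the mean of $2H_0-H_1-H_{-1}$ given $Z_1,\dots,Z_n$ is $(h-Kh)(Z_1)+(h-Kh)(Z_n)$. By stationarity, $\E[u_0(2H_0-H_1-H_{-1})]=\E[(u_1-u_0)(H_1-H_0)]$. Since $H_1-H_0=h(Z_{n+1})-h(Z_1)$, the Cauchy-Schwarz inequality gives\footnote{This is the usual Dirichlet form estimate for additive functionals; see Ref.~\cite{KV}.}
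\beq
\tfrac12\,\E\big[u_0\big\{(h-Kh)(Z_1)+(h-Kh)(Z_n)\big\}\big]\le\sqrt{\cE\,\langle h,(1-K^n)h\rangle}.
\label{CS}
\eeq

Choose $h$ so that $h-Kh=f$. The left side is then $\cE$, so $\cE\le\langle h,(1-K^n)h\rangle$. On the other hand,
\beq
D=\langle h,f\rangle-\tfrac12\|f\|^2=\tfrac12\langle h,(1-K^2)h\rangle.
\eeq
For $n\ge2$ and $0\le x\le1$ we have $1-x^n\le\frac n2(1-x^2)$, and hence $D_n\le\cE\le nD$. For $n=1$ we have $\hat f=f$, and hence $D_1\le\langle h,f\rangle-\frac12\|f\|^2=D$. This proves Eq.~(\ref{main2}). At $n=1$, equality holds when the hidden state is observed directly.

To show sharpness for $n\ge2$, we use the source of Sec.~\ref{general} with a single spin $\sigma$ as the signal. We add one more output $B_t$, equal to $\sigma_t$ with probability $\varepsilon\in(0,1)$ and to $0$ otherwise, and we take $f=B$. Then
\beq
D=\frac\varepsilon2+\frac{\varepsilon^2\gamma}{1-\gamma},\qquad D_n\ge\cE-\frac\varepsilon2.
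\label{Dtrue}
\eeq

Now let $Y_t=\sum_{j=1}^n\sigma_{t+j}$, which is symmetric. By Eqs.~(\ref{approx}) and (\ref{label}), for any $\eta>0$ we can choose the channels, and then $q$, so that two things hold. Some function $\psi$ of the window satisfies $\|\psi_0-Y_0\|\le\eta$, and a window fails to be generic with probability at most $\eta^2$. By Eq.~(\ref{GK}), $\|u\|\le1/(1-\Lambda)$ whatever the channels are. The constants in the terms $O(\eta)$ below therefore depend only on $n$ and $\gamma$.

Let $m=1+\gamma+\dots+\gamma^{n-1}$, so that $\E[Y_0\hat f(W_0)]=\varepsilon m$. The equation for $u$ gives $\E[\psi_0\hat f(W_0)]=\E[\psi_0(u_0-u_1)]$. We replace $\psi_0$ by $Y_0$, shift time, and use $\E[u_0\sigma_0]=\gamma\,\E[u_0\sigma_1]$. This yields
\begin{align}
\varepsilon m&=\E[u_0(Y_0-Y_{-1})]+O(\eta)=\E[u_0(\sigma_n-\gamma\sigma_1)]+O(\eta)\nonumber\\
&=\frac{1-\gamma}2\,\E[u_0(\sigma_1+\sigma_n)]+\frac{1+\gamma}2\,\E[u_0(\sigma_n-\sigma_1)]+O(\eta).
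\label{split}
\end{align}
By Eq.~(\ref{CS}) with $h=\sigma$, the first term is at most $\sqrt{m(1-\gamma)\cE}$.

The second term is small because the window hides the direction of time. The solution $u$ is unique, so it is invariant under $\Gamma$. A generic window with $B_1=\dots=B_n=0$ lies in the same orbit as its reversal, so $u$ takes the same value on both. Time reversal preserves the source and changes the sign of $\sigma_n-\sigma_1$. These windows therefore contribute nothing, and
\beq
\E[u_0(\sigma_n-\sigma_1)]=\E[u_0d]+O(\eta),\qquad d=(\sigma_n-\sigma_1)\chi.
\eeq
Here $\chi$ is the indicator that one of $B_1,\dots,B_n$ is non-zero. It is independent of $\sigma$ and has mean $p\le n\varepsilon$. Thus $\|d\|^2=2p(1-\gamma^{n-1})\le2n^2\varepsilon(1-\gamma)$, and the mean of $d$ given everything up to time $0$ is $p(\gamma^n-\gamma)\sigma_0$.

Write $u_0=(u_0-u_{-n})+u_{-n}$. The first part has norm at most $n\sqrt{2\cE}$, and the second depends only on times up to $0$. Eqs.~(\ref{GK}) and (\ref{size}) give $\|u\|^2\le2n^2\cE/(1-\gamma)$. Hence
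\beq
|\E[u_0d]|\le n\sqrt{2\cE}\,\|d\|+n^2\varepsilon(1-\gamma)\|u\|\le4n^3\sqrt{\varepsilon(1-\gamma)\cE}.
\eeq
Substituting both estimates into Eq.~(\ref{split}), we obtain
\beq
\liminf_{\eta\to0}\,(1-\gamma)\,\cE\ge\frac{\varepsilon^2m^2}{(\sqrt m+4n^3\sqrt\varepsilon)^2}.
\eeq
As $\gamma\to1$ we have $m\to n$ and, by Eq.~(\ref{Dtrue}), $(1-\gamma)D\to\varepsilon^2$. The supremum of $D_n/D$ is therefore at least $n^2/(\sqrt n+4n^3\sqrt\varepsilon)^2$. Letting $\varepsilon\to0$ completes the proof of result (2).

\section{Discussion}

The $n^{th}$-order model has the largest path entropy compatible with the data, and for $n\ge2$ it reproduces more of the data than the first order model does. It nevertheless loses a guarantee that the first order model has. It can contain a mode slower than any mode of the system it describes. In the worst case over equilibrium sources, its relaxation time is given exactly by Eqs.~(\ref{theta}) and (\ref{main}), and its diffusion coefficients are too large by a factor of $n$. No sampling error is involved.

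The cause is the loss of the direction of time within a window. A hidden transition passes through a window in $n$ steps. If the window shows how far the transition has progressed but not which way it is going, the model replaces this steady passage by a random walk. That walk takes of order $n^2$ steps and completes the transition with probability about $1/n$. These are the origins of the two terms in $n(n+\tau)$.

Our examples change with $n$ and have many observed states. They show that no better bound can be stated in terms of $n$ and $\tau$ alone. They do not show that the model of any one source deteriorates as $n$ grows. We have also not determined the worst case when the number of observed states is fixed, as it is for a two-state fluorescence signal. Whether $\tau_n$ can be of order $n^2$ in that setting, at fixed $\tau$, remains open.

\end{document}
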